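# When a Sample Beats the Population: Sharp Thresholds for Spectral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of a spectral learning algorithm is usually bounded by a sample error plus an approximation error, the latter being the error of the same filter with infinitely many examples. We ask whether the approximation error really has to be paid. Among filters obtained by rescaling a fixed profile, it is always a lower bound, up to a constant, exactly when the residual of the filter is comparable to that of Tikhonov regularization. With any other profile a finite sample with noisy labels can beat the population by an arbitrarily large factor. For the classical algorithms we find where this begins: after $\sqrt n\log n$ steps of gradient descent, after $n^{1/4}$ steps of the $\nu$-method, and at $\lambda\asymp n^{-(k+1)/(2k)}$ for iterated Tikhonov of order $k\ge2$. We also show that learning rates imply source conditions, for every bounded kernel.

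## 1. Introduction

De Vito, Rosasco and Verri (2006) showed that the filters used in ill-posed inverse problems define consistent learning algorithms. They regard the sample as a perturbation of the population. Accordingly, they compare the estimator $f_{\mathbf z}^\lambda$ with the function $f^\lambda$ that the filter would return if the distribution were known, and then compare $f^\lambda$ with the regression function $f_\rho$. In this picture $\|f^\lambda-f_\rho\|_\rho$ is the price of regularizing, and sampling adds to it.

In this paper we ask whether the perturbation can lower the price. With the filter and the regularization parameter held fixed, can $n$ noisy examples give a much smaller expected error than infinitely many?

For Tikhonov regularization they cannot. For each of the other algorithms worked out by De Vito et al. (2006) they can, and we determine exactly when. The most familiar case is $t\le n$ steps of gradient descent. If $t=o(\sqrt n\log n)$, the expected error is at least $1-o(1)$ times the population error, uniformly over bounded kernels and noisy distributions. If $t/(\sqrt n\log n)\to\infty$, it can be smaller by an unbounded factor, which is $t^2/n$ up to logarithms. These results come from a description of sampling as the addition of a positive operator to the integral operator. The added operator need not commute with the integral operator, and so it can cancel error as well as create it.

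Upper bounds and minimax rates for spectral algorithms are well understood (Bauer et al., 2007; Blanchard and Mücke, 2018). Lower bounds for a given problem are more recent. Li et al. (2023) proved saturation of Tikhonov regularization for Hölder kernels with polynomial eigenvalue decay. The closest work to ours is Li et al. (2024), where the error of an analytic filter is shown to be asymptotically the approximation error plus a variance term. That result assumes polynomial decay and a bound on the eigenfunctions. Lecué et al. (2025) obtain matching bounds up to constants in linear regression, under further conditions on the problem. Cheng and Montanari (2024) and Cheng (2026) give deterministic equivalents for features with independent sub-Gaussian coordinates or convex concentration. Our estimates require only a bounded kernel. They give the lower half of the formula of Li et al. (2024) uniformly over problems, and they identify the range in which such a uniform bound is possible. Converse theorems are classical in inverse problems with a known operator (Neubauer, 1997; Hohage and Weidling, 2017); ours allows an arbitrary random design.

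Several ingredients come from earlier work. It is well known that many weak features act as an additional ridge (El Karoui, 2010; Liang and Rakhlin, 2020). Our examples let this ridge vary over the input space. Convexity replaces concentration in the upper bounds for ridge regression of Mourtada and Rosasco (2022). Contour integrals for filters are used by Li et al. (2024), and Bernstein inequalities for operator differences by Aleksandrov and Peller (2010).

The paper is organized as follows. Section 2 fixes the setting and Section 3 states the results. Section 4 describes sampling as a positive perturbation. The proofs are in Section 5, and Section 6 lists what remains open.

## 2. Regularization in the Sample and in the Population

A *problem* consists of a closed subset $X$ of a Euclidean space, a probability measure $\rho$ on $X\times[-1,1]$, and a measurable positive semidefinite kernel $K$ with separable reproducing kernel Hilbert space $\mathcal H$. We assume
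$$K(x,x)\le\kappa^2 ,$$
where $0<\kappa<1$ is fixed throughout. This normalization lets the iterative methods use unit step size. A problem is *noisy* if $\operatorname{Var}(y\mid x)\ge1/2$ almost everywhere, as happens for labels $\pm1$ with $|f_\rho|\le1/2$.

We write $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$, $I_K:\mathcal H\to L^2(X,\rho_X)$ for the inclusion, and $L_K=I_KI_K^*$ for the integral operator, with eigenvalues $\sigma_i$. The sample $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ independent draws from $\rho$, and $\mathbf K$ is its kernel matrix. A continuous filter $g=g_\lambda$ on $[0,\kappa^2]$, with residual $r(\sigma)=1-\sigma g(\sigma)$, defines
$$f_{\mathbf z}^\lambda=\frac1n\sum_{i=1}^n\big(g(\mathbf K/n)\mathbf y\big)_iK_{x_i},\qquad f^\lambda=L_Kg(L_K)f_\rho .$$
We compare the expected excess error with the approximation error,
$$\mathcal R=\mathbb E\|f_{\mathbf z}^\lambda-f_\rho\|_\rho^2,\qquad \mathcal A=\|f^\lambda-f_\rho\|_\rho^2=\|r(L_K)f_\rho\|_\rho^2 .$$

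**Definition 1 (Sampling Gain)** *The gain $\Gamma_n(g)$ is the supremum of $\mathcal A/\mathcal R$ over all noisy problems with $\mathcal A>0$.*

The zero kernel shows that $\Gamma_n(g)\ge1$.

### 2.1 The Gain from a Filter Function Perspective

Where $g>0$ we put $\ell=r/g$, so that
$$g(\sigma)=\frac1{\sigma+\ell(\sigma)} .$$
Thus $\ell(\sigma)$ is the ridge that the filter applies at the eigenvalue $\sigma$. It is constant for Tikhonov regularization, whereas for methods of higher qualification it becomes very small when $\sigma\gg\lambda$.

The intuition behind our results is as follows. Sampling adds a ridge of size $1/n$, which dominates wherever $\ell(\sigma)\ll1/n$. There it changes the solution by about $1/(n\sigma)$, and this is visible above the noise when $\sigma\ll n^{-1/2}$. A large gain should therefore require an eigenvalue satisfying both conditions.

## 3. Algorithms That Can Beat the Population

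### 3.1 The Algorithms

**Landweber Iteration.** This is gradient descent stopped after $t$ steps. Here $r(\sigma)=(1-\sigma)^t$ and $\lambda=1/t$.

**Iterated Tikhonov.** For an integer $k\ge1$ we have $r(\sigma)=(\lambda/(\sigma+\lambda))^k$. The case $k=1$ is Tikhonov regularization.

**Semiiterative Methods and the $\nu$-method.** Here $r$ is a polynomial of degree $t$ with $r(0)=1$ and $|r|\le1$ on $[0,1]$, and $\lambda=t^{-2}$. The $\nu$-method, for $\nu>0$, is the case in which $r(\sigma)$ is proportional to the Jacobi polynomial $P_t^{(2\nu-1/2,-1/2)}(1-2\sigma)$ (Engl et al., 1996, Chapter 6).

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\kappa$, $k$ and $\nu$. We write $|\cdot|$ for the Euclidean norm.

### 3.2 Finite Sample Bounds on the Gain

The first result characterizes the filters whose gain is bounded.

**Theorem 2 (Characterization)** *Let $g:[0,\infty)\to[0,\infty)$ be continuous, with $r(x)=1-xg(x)\to0$ as $x\to\infty$. Put $g_\lambda(\sigma)=\lambda^{-1}g(\sigma/\lambda)$. Then*
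$$\sup_{n,\lambda}\Gamma_n(g_\lambda)=\sup_{L,N,f}\frac{|r(L)f|^2}{|f-Lg(L+N)f|^2},\tag{1}$$
*where $L,N$ range over positive semidefinite matrices of any size and $f$ over vectors with $r(L)f\ne0$. This quantity is finite if and only if*
$$\inf_{x\ge0}(1+x)r(x)>0\qquad\text{and}\qquad\sup_{x\ge0}(1+x)r(x)<\infty.\tag{2}$$
*If the first condition fails, the gain remains unbounded when $n\lambda$ is required to exceed any given constant.*

In particular, every profile of qualification greater than one has unbounded gain. Our main result says for which $n$ and $\lambda$ the gain appears.

**Theorem 3 (Thresholds)** *Let $n\ge2$ and $1/n\le\lambda\le1$. For each method in the table,*
$$c\,(1+\Phi)\le\Gamma_n(g_\lambda)\le(1+C\Lambda)^2 .$$

| Method | $\Lambda$ | $\Phi$ |
|---|---|---|
| Landweber iteration | $\dfrac{\max\{t,\log n\}}{\sqrt n\,\log n}$ | $\Lambda+\dfrac{\Lambda^2}{\log^2n}$ |
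| Iterated Tikhonov, $k\ge2$ | $\lambda^{-1}n^{-(k+1)/(2k)}$ | $\Lambda$ |
| $\nu$-method | $t^2/\sqrt n$ | $\Lambda^2$ |

*Hence, along any parameter choice in this range, the gain is bounded if and only if $\Lambda$ is bounded, and it tends to one if $\Lambda\to0$.*

The thresholds fall among the parameter choices in common use. Under the source condition $f_\rho\in\operatorname{Ran}L_K^p$, the standard stopping time for gradient descent is $t\asymp n^{1/(2p+1)}$. With this stopping time the worst-case gain tends to one if $p\ge1/2$, and it grows as a power of $n$ if $p<1/2$.

The upper bounds rest on the following estimate, which needs no assumption on the noise or on $n\lambda$.

**Theorem 4 (Mean of the Estimator)** *Let $n\ge1$ and $0<\lambda\le1$. On every problem, Landweber iteration and iterated Tikhonov satisfy*
$$\|\mathbb Ef_{\mathbf z}^\lambda-f^\lambda\|_\rho\le\frac Cn\,\|(L_K+\lambda)^{-1}f_\rho\|_\rho,\tag{3}$$
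*and every semiiterative method satisfies*
$$\|\mathbb Ef_{\mathbf z}^\lambda-f^\lambda\|_\rho\le\frac{Ct^2}n\,\|f_\rho\|_\rho .\tag{4}$$

If $f_\rho\in\operatorname{Ran}L_K$, the bound (3) is $O(1/n)$ uniformly in $\lambda$. We add two corollaries, both for Landweber iteration and iterated Tikhonov.

**Corollary 5 (Learning Curves)** *In the setting of Theorem 3, suppose that $\operatorname{Var}(y\mid x)\ge v\ge1/2$. Then*
$$\mathcal R\ge(1-C\Lambda)\Big(\mathcal A+\frac vn\sum_i\sigma_i^2g_\lambda(\sigma_i)^2\Big).$$

By Theorem 3, when $\Lambda\to\infty$ no positive constant can replace the factor $1-C\Lambda$.

**Corollary 6 (Converse Result)** *Fix a problem, noisy or not. Let $\lambda_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and let $0<p\le1/\gamma$. If $\mathcal R=O(\lambda_n^{2p})$, then*
$$\|\mathbf 1_{[0,\lambda]}(L_K)f_\rho\|_\rho=O(\lambda^p)\qquad(\lambda\to0).$$
*In particular, $f_\rho\in\operatorname{Ran}L_K^q$ for every $0<q<p$.*

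This covers the standard choice $\gamma=1/(2p+1)$ for every $p>0$, on both sides of the threshold.

## 4. Sampling as a Positive Perturbation, an Operator Perspective

We first place the kernel matrix and the integral operator on one space. Let $\mathcal W$ be the Hilbert space of maps $\mathbf x\mapsto u(\mathbf x)\in\mathbb R^n$ with norm $\|u\|^2=\mathbb E\,\frac1n\sum_iu_i^2$. The map $Jf=(f(x_i))_{i\le n}$ is an isometry of $L^2(X,\rho_X)$ into $\mathcal W$. Let $A$ be multiplication by $\mathbf K/n$ on $\mathcal W$, and put
$$L=JL_KJ^*,\quad N=A-L,\quad G=J^*g(A)J,\quad F=Jf_\rho,\quad b=f_\rho-\mathbb Ef_{\mathbf z}^\lambda .$$

**Lemma 7 (Positive Perturbation)** *We have $0\le N\le A\le\kappa^2$ and $\|N^{1/2}J\|\le\kappa/\sqrt n$. Moreover $\mathbb Ef_{\mathbf z}^\lambda=L_KGf_\rho$, and*
$$Jb=F-Lg(L+N)F,\qquad\mathcal A=\|r(L)F\|^2.\tag{5}$$
*If $\operatorname{Var}(y\mid x)\ge v\ge0$, then*
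$$\mathcal R\ge\|b\|_\rho^2+\frac vn\|L_KG\|_{HS}^2.\tag{6}$$
*For a noisy problem, $\|f_\rho\|_\rho\le\sqrt{3n\mathcal R}$.*

**Proof** For $u\in\mathcal W$ let $h_u=\frac1n\sum_iu_iK_{x_i}$. Pairing with elements of $\mathcal H$ gives $\mathbb Eh_u=I_K^*J^*u$. Hence
$$\langle u,Nu\rangle=\mathbb E\|h_u\|_{\mathcal H}^2-\|\mathbb Eh_u\|_{\mathcal H}^2\ge0 .$$
For $u=Jf$ this is the variance of an average of $n$ independent terms, so it is at most $\kappa^2\|f\|_\rho^2/n$. The bound on $A$ follows from $\operatorname{tr}\mathbf K\le n\kappa^2$. Since $\mathbb E[f_{\mathbf z}^\lambda\mid\mathbf x]=h_u$ with $u=g(A)F$, we obtain the formula for the mean. Then (5) follows from $LJ=JL_K$.

For $e\in L^2(X,\rho_X)$ we have $\langle f_{\mathbf z}^\lambda,e\rangle_\rho=\frac1n\sum_iy_iw_i$, where $w=g(A)JL_Ke$. Conditioning on $\mathbf x$ shows that the variance of this number is at least
$$\frac vn\|w\|^2\ge\frac vn\|J^*w\|_\rho^2=\frac vn\|GL_Ke\|_\rho^2 .$$
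Summing over an orthonormal basis gives (6). Finally, $\|f_\rho\|_\rho\le1$ implies $\|f_\rho\|_\rho\le\|b\|_\rho+\|L_KG\|$. By (6) with $v=1/2$ and the Cauchy–Schwarz inequality, this is at most $\sqrt{(1+2n)\mathcal R}$. ■

Conversely, every sufficiently small positive perturbation of a matrix is produced by some learning problem. Let $L,N$ now be positive semidefinite $d\times d$ matrices with
$$d\|L\|+n\|N\|\le\kappa^2,\tag{7}$$
and let $f\ne0$. After an orthogonal change of basis and a rescaling, we may assume that $N$ is diagonal and $|f|=1/2$.

Draw $n$ independent uniform indices in $\{1,\dots,d\}$. Attach to each occurrence of $j$ an independent label $\pm1$ with mean $f_j$. Let $n_j$ be the number of occurrences and $\bar y_j$ their average label, taken to be zero if $n_j=0$. Put
$$D=\operatorname{diag}(dn_j/n),\qquad A_D=D^{1/2}LD^{1/2}+N,\qquad M(D)=LD^{1/2}g(A_D)D^{1/2}.$$

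**Lemma 8 (Realization)** *If (7) holds and $r(L)f\ne0$, then*
$$\Gamma_n(g)\ge\frac{|r(L)f|^2}{\mathbb E|f-M(D)\bar y|^2}.\tag{8}$$
*Suppose in addition that $d\le3$, that $\lambda\ge1/n$, and that both $h=r$ and $h=\lambda g$ satisfy*
$$|h(x)|+(x+\lambda)|h'(x)|\le C_0\qquad\text{for }0\le x\le d\|L\|+\|N\|.\tag{9}$$
*Then, with $C$ depending only on $C_0$,*
$$\Gamma_n(g)^{1/2}\ge\frac{|r(L)f|}{|f-Lg(L+N)f|+C|f|/\sqrt n}.\tag{10}$$

**Proof** Let $X$ consist of $d$ cells of $m$ points each, with the uniform measure. In cell $j$ the labels are $\pm1$ with mean $f_j$, so the problem is noisy. For $x$ in cell $j$ and $x'$ in cell $j'$ put
$$K(x,x')=dL_{jj'}+nN_{jj}\mathbf 1_{x=x'} .$$
This kernel is positive semidefinite, and $K(x,x)\le\kappa^2$ by (7). On functions that are constant on cells, $L_K$ acts as $L+nN/(dm)$. Hence $\mathcal A\to|r(L)f|^2/d$ as $m\to\infty$ with $n$ fixed.

With probability tending to one the sample inputs are distinct. In that case the normalized indicators of the occupied cells span a subspace of $\mathbb R^n$ that reduces $\mathbf K/n$. On this subspace $\mathbf K/n$ acts as the corresponding block of $A_D$, and the projection of $\mathbf y$ has coordinates $\sqrt{n_j}\,\bar y_j$. The value of $f_{\mathbf z}^\lambda$ at each unsampled point of cell $j$ is therefore $(M(D)\bar y)_j$. The sampled points have total mass at most $n/m$, and $f_{\mathbf z}^\lambda$ is bounded uniformly in $m$. Thus $\mathcal R\to\mathbb E|f-M(D)\bar y|^2/d$, which proves (8).

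For (10), note that $\|N\|\le1/n\le\lambda$. The event $\|D-I\|>1/2$ has probability at most $Ce^{-cn}$, and $\|M(D)\|\le Cn$ always. This event therefore contributes at most $C/n$ to the denominator of (8).

Outside this event write $E=D^{1/2}$. Then
$$M(D)=E^{-1}\big(I-r(A_D)-Ng(A_D)\big)E,$$
$$A_D-A_I=(E-I)A_I+A_D(I-E^{-1})-N(E-E^{-1}).$$
Let $w,w'$ be unit eigenvectors of $A_D$ and $A_I$, with eigenvalues $x,x'$. The second identity gives
$$|x-x'|\,|\langle w,w'\rangle|\le C(x+x'+\lambda)\|D-I\| .$$
Condition (9) gives $|h(x)-h(x')|\le C|x-x'|/(x+x'+\lambda)$. To see this, use the bound on $h'$ when $x+\lambda$ and $x'+\lambda$ are within a factor two of each other, and the bound on $h$ otherwise. Hence
$$|\langle w,(h(A_D)-h(A_I))w'\rangle|\le C\|D-I\|.$$
Since $d\le3$, the first identity now yields $\|M(D)\|\le C$ and $\|M(D)-M(I)\|\le C\|D-I\|$.

We have $\mathbb E\|D-I\|^2\le C/n$, and $\mathbb E[|\bar y-f|^2\mid D]\le C/n$ when $\|D-I\|\le1/2$. As $M(I)=Lg(L+N)$, Minkowski's inequality gives (10). ■

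Direct differentiation shows that Landweber iteration and iterated Tikhonov satisfy the inequality in (9) on all of $[0,1]$.

## 5. Error Estimates and Proofs of the Main Results

### 5.1 The Mean of the Estimator

In this subsection and the next we use the operators of Lemma 7.

**Proof** [Theorem 4] We first write the filters in (3) as
$$g(\sigma)=\int\frac{d\pi(z)}{\sigma-z}\qquad(0\le\sigma\le1),\tag{11}$$
where $\pi$ is a complex measure of total variation at most $C$, carried by points $z$ such that $|\sigma-z|\ge(\sigma+\lambda)/3$ for all $\sigma\in[0,1]$.

For iterated Tikhonov, $g$ is analytic away from $-\lambda$ and vanishes at infinity. Cauchy's formula on the circle $|z+\lambda|=\lambda/2$, where $|g|\le2^{k+1}/\lambda$, gives (11).

For Landweber iteration we put a unit mass at $-\lambda$ and apply Cauchy's formula to
$$\varphi(z)=g(z)-\frac1{z+\lambda}=\frac\lambda{z(z+\lambda)}-\frac{(1-z)^t}z$$
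on the square $|\operatorname{Re}z-1|+|\operatorname{Im}z|=1+\lambda/2$. The distance from $\sigma\in[0,1]$ to this contour is $(\sigma+\lambda/2)/\sqrt2$, as required. On the segments $z=-\lambda/2+\xi(1\pm i)$ with $0\le\xi\le1/2$,
$$|z|,\ |z+\lambda|\ge c(\lambda+\xi),\qquad|1-z|^2\le(1+\lambda/2)^2-\xi ,$$
so that $|1-z|^t\le Ce^{-ct\xi}$. On the rest of the contour $|z|,|z+\lambda|\ge1/2$ and $|1-z|^t\le e^{1/2}$. Therefore $\oint|\varphi|\,|dz|\le C$, and (11) holds.

For $z$ as above let $R=(A-z)^{-1}$ and $R_0=(L-z)^{-1}$. Two applications of the resolvent identity give
$$R-R_0=-R_0N^{1/2}\big(I-N^{1/2}RN^{1/2}\big)N^{1/2}R_0 .$$
Since $0\le N\le A$, we have $\|N^{1/2}RN^{1/2}\|\le\|(A+\lambda)R\|\le3$. Also $R_0J=J(L_K-z)^{-1}$ and $\|N^{1/2}J\|^2\le\kappa^2/n$. Multiply the identity by $(L_K+\lambda)J^*$ on the left and by $J(L_K+\lambda)$ on the right. The result has norm at most $36\kappa^2/n$. Integrating against $\pi$ gives
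$$\big\|(L_K+\lambda)\big(G-g(L_K)\big)(L_K+\lambda)\big\|\le C/n.\tag{12}$$
As $\mathbb Ef_{\mathbf z}^\lambda-f^\lambda=L_K(G-g(L_K))f_\rho$, this proves (3).

For a semiiterative method, Markov's polynomial inequality gives $|g|\le2t^2$ on $[0,1]$. Together with $|\sigma g(\sigma)|\le2$ this gives $\sqrt\sigma\,|g(\sigma)|\le2t$. Let $\Pi=JJ^*$, and for real $\tau$ put
$$Z_\tau=\tau\Pi+I-\Pi,\qquad B_\tau=L+Z_\tau NZ_\tau .$$
Then $B_1=A$, while $B_0$ is block diagonal with norm at most $\kappa^2$. The triangle inequality applied to the vector $(L^{1/2}u,N^{1/2}Z_\tau u)$ gives $\|B_\tau\|^{1/2}\le\kappa+|\tau|\kappa/\sqrt n$. Hence $0\le B_\tau\le I$ for $|\tau|\le\tau_0=(1-\kappa)\sqrt n/\kappa$. If $\tau_0<2$, then $n\le C$ and (4) follows from $|g|\le2t^2$. Assume that $\tau_0\ge2$.

The operator polynomials
$$P(\tau)=J^*r(B_\tau)J,\qquad Q(\tau)=N^{1/2}Z_\tau g(B_\tau)J$$
have degree at most $2t$. On $[-\tau_0,\tau_0]$ they satisfy $\|P\|\le1$ and $\|Q\|\le\|B_\tau^{1/2}g(B_\tau)\|\le2t$. Bernstein's polynomial inequality, applied to matrix elements, gives $\|P''\|\le Ct^2/n$ and $\|Q'\|\le Ct^2/\sqrt n$ on $[-1,1]$.

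Now $P(0)=r(L_K)$ and $Q(0)=0$. Moreover $P$ is even, because $B_{-\tau}=Z_{-1}B_\tau Z_{-1}$, $Z_{-1}^2=I$ and $Z_{-1}J=-J$. Thus $\|P(1)-r(L_K)\|\le Ct^2/n$ and $\|Q(1)\|\le Ct^2/\sqrt n$. The identity
$$I-L_KG=P(1)+J^*N^{1/2}Q(1)$$
now gives (4). ■

### 5.2 Upper Bounds on the Gain

For Landweber iteration and iterated Tikhonov we have, respectively,
$$\frac1{\ell(\sigma)}=\sum_{j=1}^t(1-\sigma)^{-j},\qquad\frac1{\ell(\sigma)}=\frac1\lambda\sum_{j=0}^{k-1}\Big(1+\frac\sigma\lambda\Big)^j.\tag{13}$$
So $\ell$ is positive and nonincreasing, and $c\lambda\le\ell(0)\le\lambda$. For $n\ge2$ define $\beta$ by $r(\beta)=n^{-1/2}$. Explicitly, $\beta=1-n^{-1/(2t)}$ in the first case and $\beta=\lambda(n^{1/(2k)}-1)$ in the second. In both cases
$$\Lambda\asymp\frac1{\beta\sqrt n},\qquad\frac\beta{\sqrt n}\le\ell(\beta)\le\frac{4\beta}{\sqrt n},\qquad\frac1{g(\beta)}\le4\beta.\tag{14}$$

**Proof** [Theorem 3, upper bounds] Since $\|b\|_\rho\le\sqrt{\mathcal R}$, it suffices to show that
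$$\|\mathbb Ef_{\mathbf z}^\lambda-f^\lambda\|_\rho\le C\Lambda\sqrt{\mathcal R}.\tag{15}$$
For the $\nu$-method this follows from (4) and $\|f_\rho\|_\rho\le\sqrt{3n\mathcal R}$.

For the other two methods let $u=g(A)F$. By (5), $Jb=r(A)F+Nu$. As $N\ge0$,
$$\langle F,(gr)(A)F\rangle\le\langle u,Jb\rangle\le\|u\|\,\|b\|_\rho .$$
Considering $\sigma\ge\beta$ and $\sigma\le\beta$ separately gives $g^2\le\beta^{-2}+gr/\ell(\beta)$ on $[0,\kappa^2]$. Hence
$$\|u\|^2\le\frac{\|f_\rho\|_\rho^2}{\beta^2}+\frac{\|u\|\,\|b\|_\rho}{\ell(\beta)},\qquad\text{so that}\qquad\|u\|\le\frac{\|f_\rho\|_\rho}\beta+\frac{\|b\|_\rho}{\ell(\beta)} .$$
Since $f_\rho=b+L_KJ^*u$ and $\lambda\ge\ell(\beta)\ge\beta/\sqrt n$, we obtain
$$\|(L_K+\lambda)^{-1}f_\rho\|_\rho\le\frac{\|b\|_\rho}\lambda+\|u\|\le\frac{4\sqrt{n\mathcal R}}\beta .$$
Inserting this into (3) proves (15). ■

**Proof** [Corollary 5] We have $g(\sigma)\ge1/(\sigma+\lambda)$ and $1/(n\lambda)\le C\Lambda$. So (12) gives
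$$\|L_K(G-g(L_K))\|_{HS}\le C\Lambda\|L_Kg(L_K)\|_{HS}.$$
Put $\mathcal V=\frac vn\|L_Kg(L_K)\|_{HS}^2$. By (6), (15) and the triangle inequality in $\mathbb R^2$,
$$\sqrt{\mathcal A+\mathcal V}\le(1+C\Lambda)\sqrt{\mathcal R}+C\Lambda\sqrt{\mathcal V}.$$
The claim follows after enlarging $C$. ■

**Proof** [Corollary 6] Let $\omega(\lambda)=\|\mathbf 1_{[0,\lambda]}(L_K)f_\rho\|_\rho$. Since $r\ge c$ on $[0,\lambda/2]$, the bound (3) gives
$$\omega(\lambda_n/2)=O\big(\lambda_n^p+\lambda_n^{1/\gamma}\|(L_K+\lambda_n)^{-1}f_\rho\|_\rho\big).$$
Power bounds along this sequence extend to all small $\lambda$ by monotonicity of $\omega$.

Suppose that $\omega(\lambda)=O(\lambda^q)$, which is true for $q=0$. A dyadic decomposition of the spectrum shows that $\|(L_K+\lambda)^{-1}f_\rho\|_\rho$ is $O(\lambda^{q-1})$ if $q<1$ and $O(1)$ if $q>1$. In the first case we may replace $q$ by $\min\{p,\,q+1/\gamma-1\}$, and in the second by $p$. If we meet $q=1$, we first lower it by half of $\min\{1,1/\gamma-1\}$. Since $1/\gamma>1$, finitely many steps lead to $p$. The last assertion follows from another dyadic sum. ■

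### 5.3 Problems on Which the Sample Wins

From now on $L$ and $N$ are matrices, and $b=f-Lg(L+N)f$. Most of our examples come from one family. Let $\alpha,\beta,s,\theta>0$, with $g(\alpha),g(\beta)>0$ and $s+\ell(\alpha)\ne0$. Put
$$A=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\quad N=s\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix},\quad L=A-N,\quad u=\Big(\frac{-s\theta}{s+\ell(\alpha)},\,1\Big),\quad f=g(A)^{-1}u,$$
and assume that $L\ge0$. Then $b=(\ell(A)+N)u$. The vector $u$ is chosen so that the first coordinate of $b$ vanishes, and therefore
$$|b|=\Big|\ell(\beta)+\frac{s\theta^2\ell(\alpha)}{s+\ell(\alpha)}\Big|.\tag{16}$$
An eigenvalue $\sigma$ of $L$ has the eigenvector $w=\big(1,\;s\theta/(\beta-s\theta^2-\sigma)\big)$. Projecting on it gives
$$|r(L)f|\ge\frac{s\theta\,|r(\sigma)|}{|w|}\left|\frac{1/g(\beta)}{\beta-s\theta^2-\sigma}-\frac{1/g(\alpha)}{s+\ell(\alpha)}\right|.\tag{17}$$
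When $\ell(\beta)$ is negligible, (16) is quadratic in $\theta$ whereas (17) is linear. This is the source of the gain.

**Proof** [Theorem 2] *The formula.* Fix $L,N,f$ and $\delta>\|N\|$, and take $\lambda=\kappa^2/(n\delta)$. For large $n$ the matrices $\lambda L,\lambda N$ satisfy (7). The function $M$ associated with them and with $g_\lambda$ does not depend on $n$, and $(D,\bar y)\to(I,f)$ in probability. By (8) and bounded convergence,
$$\liminf_{n\to\infty}\Gamma_n\big(g_{\kappa^2/(n\delta)}\big)\ge|r(L)f|^2/|b|^2.\tag{18}$$

For the opposite inequality, suppose that
$$|r(L)f|\le C_*|b|\tag{19}$$
for all positive semidefinite matrices $L,N$ and all $f$. Then (19) also holds for bounded positive operators on a separable Hilbert space. Indeed, we may compress $L$ and $N$ by finite rank projections increasing to the identity, and the continuous functional calculus preserves bounded strong convergence. After rescaling by $\lambda$, (5) gives $\mathcal A\le C_*^2\mathcal R$ on every problem. This proves (1).

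*Sufficiency of (2).* Under (2) we have $0<r\le1$, and $r\ge ag$ for some $a>0$. With $A=L+N$ and $u=g(A)f$ we have $b=r(A)f+Nu$, so $\langle u,b\rangle\ge a|u|^2$. Since $f=b+Lu$,
$$|r(L)f|\le\big(1+a^{-1}\sup_xxr(x)\big)|b| .$$

*Necessity of the first condition.* Assume (19) only for $\|N\|<\delta$, where $\delta>0$ is arbitrary. In view of (18), this will also prove the last assertion of the theorem.

Suppose that $\ell(\beta_j)\to0$ for some sequence $\beta_j\to\infty$. Choose $\alpha$ with $r(\alpha)=1/2$, so that $\ell(\alpha)=\alpha$. Choose $s<\min\{\alpha,\delta\}$ with $r(\alpha-s)\ne0$, and let $\theta_j\to0$ so slowly that $\ell(\beta_j)=o(\theta_j)$. For large $j$ we have $L\ge0$ and $\|N\|<\delta$. The smaller eigenvalue of $L$ tends to $\alpha-s$, and $|w|\to1$. The difference in (17) tends to $1-2\alpha/(s+\alpha)\ne0$. So (17) is of order $\theta_j$ while (16) is $o(\theta_j)$, contradicting (19). As $xr(x)=xg(x)\ell(x)$ and $xg(x)\to1$, we conclude that
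$$\liminf_{x\to\infty}x|r(x)|>0.\tag{20}$$

Suppose next that $r(\beta)=0$ for some $\beta$. By (20) we can choose $\alpha>\beta$ with $r(\alpha)\ne0$ and $0<g(\alpha)<g(\beta)=1/\beta$. Choose $s<\delta$ so small that $\sigma_0=\alpha-s>\beta$, $r(\sigma_0)\ne0$ and $s+\ell(\alpha)\ne0$. Let $\theta\to0$, and use the eigenvalue that tends to $\sigma_0$. With $H=1/g(\alpha)\ne\beta$, the difference in (17) tends to
$$\frac\beta{\beta-\sigma_0}-\frac H{H-\sigma_0}\ne0 .$$
Since (16) is $O(\theta^2)$, this again contradicts (19). Hence $r$ has no zero. Together with $r(0)=1$ and (20), this gives the first condition in (2).

*Necessity of the second condition.* Assume (19) for all $N$, so that $r>0$ by the previous step, and suppose that $xr(x)$ is unbounded. Then $\ell(x_j)\to\infty$ for some $x_j\to\infty$. Since $\ell(x)/x\to0$, this ratio attains its maximum over $[x_j,\infty)$ at a point $\sigma_j$, and $\ell(\sigma_j)\ge\ell(x_j)$.

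Fix $\beta>0$ with $g(\beta)>0$, fix $s>0$, and let $s\theta^2=\beta/2$. Put
$$\alpha_j=\sigma_j+s-\frac{s^2\theta^2}{\sigma_j-\beta/2},$$
which makes $\sigma_j$ an eigenvalue of $L$. For large $j$ we have $L\ge0$ and $\alpha_j>\sigma_j$, so $\ell(\alpha_j)\le\ell(\sigma_j)\alpha_j/\sigma_j$. In (17) the first fraction tends to zero, $|w|\to1$, and
$$\frac{r(\sigma_j)}{g(\alpha_j)(s+\ell(\alpha_j))}=\frac{g(\sigma_j)}{g(\alpha_j)}\,\frac{\ell(\sigma_j)}{s+\ell(\alpha_j)}\ge1-o(1).$$
Thus (16) and (19) give $\sqrt{s\beta/2}=s\theta\le C_*(\ell(\beta)+\beta/2)$. This is false for large $s$. ■

**Proof** [Theorem 3, lower bounds] Let $s=c_1/n\le c_1\lambda$, where $c_1$ is a small constant. Since $\Gamma_n\ge1$, we may assume that $\Lambda\ge C_1$, where the large constant $C_1$ is chosen after $c_1$. Then $\lambda$, and the number $\beta$ of (14) where it is defined, are as small as we wish. In particular, all the matrices below satisfy (7).

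*The bound $c\Lambda$ for Landweber iteration and iterated Tikhonov with $k\ge2$.* By (13), $\ell$ is strictly decreasing, and there is a constant $c_2\in(0,1)$ such that
$$\ell(x+\lambda)\ge c_2\,\ell(x)\qquad\text{for }x\le1/2,\ \lambda\le1/4 .$$
For small $c_1$ this gives $\ell(\lambda)\ge s$. Put $\theta^2=\ell(\beta)/s$. By (14), $\theta^2\asymp1/(c_1\Lambda)$, so $\theta^2<c_2$ for large $C_1$. Hence there is $\alpha\in[\lambda,\beta)$ with $\ell(\alpha)=s$. Moreover $\ell(\alpha+\lambda)\ge c_2s>\ell(\beta)$, so $\beta>\alpha+\lambda$.

We use the two-dimensional family with these parameters. We have $L\ge0$ because $\|N\|\le2s\le\alpha$. By (16) and (14),
$$|b|=\tfrac32s\theta^2,\qquad|f|/\sqrt n\le5\beta/\sqrt n\le5s\theta^2 .$$
The smaller eigenvalue $\sigma$ of $L$ is at most $\alpha-s$. It follows that $\beta-s\theta^2-\sigma\ge\beta-\alpha$, that $|w|\le2$, and that $r(\sigma)\ge r(\alpha)=s/(\alpha+s)$.

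The first fraction in (17) is at most $4\beta/(\beta-\alpha)\le8\alpha/\lambda\le8c_1\alpha/s$. The second equals $(\alpha+s)/(2s)$. For $c_1\le1/32$ we obtain $|r(L)f|\ge s\theta/8$. Now (10) gives $\Gamma_n\ge c/\theta^2\ge c\Lambda$.

*The bound $c\Lambda^2/\log^2n$ for Landweber iteration.* From $1-t\beta\le r(\beta)\le2^{-1/2}$ we get $\beta>\lambda/4$. Put $\alpha=\lambda/4$ and $e=(1,1,1)$, and let
$$A=\operatorname{diag}(\alpha,\beta,2\beta),\quad N=s\,ee^{\top},\quad L=A-N,\quad u=(0,1,-1),\quad f=g(A)^{-1}u .$$
Since $Nu=0$, we have $b=(0,\ell(\beta),-\ell(2\beta))$. Also $f=b+Lu$, so $|b|+|f|/\sqrt n\le C\beta/\sqrt n$.

The smallest eigenvalue of $L$ satisfies $\lambda/8\le\alpha-3s\le\sigma\le\alpha-s$. Its eigenvector is proportional to $(A-\sigma)^{-1}e$, so we may take
$$w=\Big(1,\ \frac{\alpha-\sigma}{\beta-\sigma},\ \frac{\alpha-\sigma}{2\beta-\sigma}\Big),\qquad|w|\le2 .$$
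As $\ell$ is decreasing, $\langle w,b\rangle\ge0$. Therefore
$$\langle w,f\rangle\ge\sigma\langle w,u\rangle=\frac{\sigma(\alpha-\sigma)\beta}{(\beta-\sigma)(2\beta-\sigma)}\ge\frac{\lambda s}{16\beta}.$$
Since $r(\sigma)\ge3/4$, the bound (10) gives $\Gamma_n^{1/2}\ge c\lambda/(\beta^2\sqrt n)$. By (14) and $\beta\le\frac12\lambda\log n$, this is at least $c\Lambda/\log n$.

*The bound $c\Lambda^2$ for the $\nu$-method.* Put $R_t(x)=r(\lambda x)$. By the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) and the product formula for Bessel functions,
$$R_t(x)\to\prod_{i\ge1}(1-x/\zeta_i)\qquad(t\to\infty),$$
uniformly on compact subsets of $\mathbb C$. Here $2\sqrt{\zeta_1}<2\sqrt{\zeta_2}<\cdots$ are the positive zeros of the Bessel function of order $2\nu-1/2$. Hence $R_t$ has a real zero $x_t\to\zeta_1$, and
$$m_t:=-x_tR_t'(x_t)\to\prod_{i\ge2}(1-\zeta_1/\zeta_i)\in(0,1).$$

Let $\delta=s/\lambda\le c_1$. The function $xR_t(x)/(1-R_t(x))$ vanishes at $x_t$ with derivative $-m_t$. For large $t$ and small $c_1$ it therefore takes the value $-\delta$ at a point $a=x_t+\delta/m_t+O(\delta^2)$, uniformly in $t$.

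Take $d=1$, $L=\lambda(a-\delta)$, $N=s$ and $f=1$. Then $\ell(L+N)=-s$, so $b=0$. On the other hand,
$$|r(L)|=|R_t(a-\delta)|=\delta(1-m_t)/x_t+O(\delta^2)\ge c\delta .$$
Condition (9) holds by the locally uniform convergence of $R_t$. So (10) gives $\Gamma_n\ge cn\delta^2\ge c\Lambda^2$. ■

## 6. Conclusions

On average, sampling acts on a spectral algorithm by adding a positive operator to the integral operator. Filters comparable to Tikhonov regularization keep a ridge at every eigenvalue, and the addition can reduce their error by at most a constant factor. Filters of higher qualification give up this ridge. For the classical ones, the approximation error is a distribution-free lower bound up to the thresholds of Theorem 3 and no further.

Some questions remain open. Beyond the threshold we have the exact order of the gain for the $\nu$-method, but our bounds differ by a factor of up to $\log^2n$ for Landweber iteration and by a factor $\Lambda$ for iterated Tikhonov. Our lower bounds on the error hold in expectation, and we have not derived versions in probability. Finally, the extremal problems depend on $n$. Corollary 6 limits what can happen on a fixed problem, but we do not know whether a single problem can have $\mathcal A/\mathcal R\to\infty$ along all sample sizes with $n\lambda_n\to\infty$.
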